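# Abstract Solutions of the Happy Ending Problem Are Abundant and Hard to Realize

Claude

*Autonomous unpublished manuscript*

**Abstract.** SAT-based searches for point sets first find an abstract order type with the desired properties and then try to realize it. We prove limits on this method for the happy ending problem at its conjectured extremal size, $n=2^{\ell-2}$ points with no convex $\ell$-gon. As $\ell\to\infty$, this problem has $B_n^{1-o(1)}$ abstract solutions, where $B_n$ is the number of all abstract order types on $n$ points. Omitting flippable orientations, a heuristic of Krapivin, Przybocki, and Heule, makes a uniformly random abstract solution $2^{\Theta(n^2)}$ times more likely to be realizable. Even so, for all but a $2^{-n^2/25}$ fraction of abstract solutions, every point set violates $\Omega(n^2)$ of the remaining orientations. Deciding whether an abstract solution is realizable is $\exists\mathbb R$-complete, with or without its flippable orientations.

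## 1 Introduction

Krapivin, Przybocki, and Heule [15] recently found 23 points with no empty convex hexagon and no convex heptagon. Their program, PointSAT, obtains abstract order types from a SAT solver and tries to realize them by local search. They identify two obstacles to this approach:

1. Realizability is $\exists\mathbb R$-complete.
2. Only a vanishing fraction of abstract order types are realizable.

Both facts concern *arbitrary* abstract order types. The solver only produces solutions of an extremal problem, and one might hope that these are too structured for either obstacle to apply. One might also hope to overcome the second obstacle with the main heuristic of [15], which discards every *flippable* orientation, meaning one whose reversal gives another abstract solution.

We show that both hopes fail for the happy ending problem. Its 32-point case is the one benchmark in [15] that PointSAT did not solve.

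Throughout, $n=2^{\ell-2}$. An *abstract solution* is an abstract order type on $n$ points with no $\ell$ points in convex position. Let $B_n=2^{\Theta(n^2)}$ be the number of all abstract order types on $n$ points.

**Theorem 1.** *The number of abstract solutions is at least*
$$B_n\cdot 2^{-O(n^2\log\log n/\sqrt{\log n})},$$
*and hence is $B_n^{1-o(1)}$. The number of realizable ones is $2^{\Theta(n\log n)}$.*

For an abstract solution $\sigma$, let $\operatorname{viol}(\sigma)$ be the least number of non-flippable orientations of $\sigma$ violated by a labeled set of $n$ points in general position. This is the quantity that the local search in PointSAT tries to minimize.

**Theorem 2.** *The following hold for all sufficiently large $\ell$.*

- *(a) Between $2^{n^2/17}$ and $2^{0.218n^2}$ abstract solutions have $\operatorname{viol}(\sigma)=0$.*
- *(b) All but a $2^{-n^2/25}$ fraction of abstract solutions have $\operatorname{viol}(\sigma)>10^{-5}n^2$.*
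- *(c) Some abstract solution has $\operatorname{viol}(\sigma)=\Omega(n^3)$.*

Thus, for a uniformly random abstract solution, the heuristic raises the probability of realizability by a factor of $2^{\Theta(n^2)}$, but this probability remains $2^{-\Theta(n^2)}$. The first obstacle persists as well.

**Theorem 3.** *Given $\ell$ and an abstract solution $\sigma$, it is $\exists\mathbb R$-complete to decide whether $\sigma$ is realizable, and also to decide whether $\operatorname{viol}(\sigma)=0$. Moreover, for every large $\ell$, there is a realizable abstract solution each of whose integer realizations has a coordinate of absolute value $2^{2^{\Omega(\sqrt n)}}$.*

These results are asymptotic, and Theorem 2(b) concerns the uniform distribution, which a SAT solver need not follow. They do not prevent a point set with many violations from being a solution by chance, a possibility that PointSAT also tests.

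The paper is organized as follows. Sections 2 and 3 give background. Section 4 describes the construction behind all three theorems, which are proved in Sections 5, 6, and 7. Section 8 discusses related work, and Section 9 concludes.

## 2 The Happy Ending Problem and Its Constructions

An *$\ell$-gon* is a set of $\ell$ points in convex position. Erdős and Szekeres [5,6] constructed $2^{\ell-2}$ points in general position with no $\ell$-gon and conjectured that no larger such set exists. Hu, Shao, and Shen [13] recently announced a proof of this up to a factor polynomial in $\ell$.

Less is known about the variety of configurations of this size. Baek and Balko [1] gave constructions that generalize all earlier ones. For $\ell=7$, Subercaseaux, Mackey, Qian, and Heule [20] enumerated about 310 million abstract solutions with 4-fold symmetry and found that none is realizable. We know of no earlier lower bound of the form $2^{\Omega(n^2)}$ on the number of abstract solutions, and of no earlier hardness result for realizing them.

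## 3 Order Types and Flips

A *sign function* is a map $\sigma:\binom{[n]}3\to\{-,+\}$. It is an *abstract order type* if, for all $i<j<k<m$, the sequence
$$\sigma(i,j,k),\quad\sigma(i,j,m),\quad\sigma(i,k,m),\quad\sigma(j,k,m)\tag{1}$$
changes sign at most once. This is equivalent to the axioms in [15].

Points $p_1,\dots,p_n$ in general position induce the sign function that assigns $+$ to $i<j<k$ exactly when $p_i,p_j,p_k$ is counterclockwise. As in [15], an abstract order type is *realizable* if it is induced by points labeled from left to right. The definition of $\operatorname{viol}$ allows any labeling.

A *cup* is a set whose triples are all $+$, and a *cap* is a set whose triples are all $-$. A *gon* is the union of a cup and a cap with the same first point and the same last point. For point sets, the gons are exactly the subsets in convex position.

### 3.1 Local Sequences

For a sign function $\tau$ and $a\in[n]$, define a tournament $\tau_a$ on $[n]\setminus\{a\}$. For $u<v$, we let $u$ precede $v$ if $\tau(\{a,u,v\})=+$, and we let $v$ precede $u$ otherwise.

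Any three terms of (1) share one element $a$, and they alternate exactly when they describe a directed triangle in $\tau_a$. So $\tau$ is an abstract order type if and only if every $\tau_a$ is a linear order. These orders are called *local sequences*.

Call a triple $T$ *free* in $\tau$ if, for every $a\in T$ and $z\notin T$, the element $z$ precedes both or follows both elements of $T\setminus\{a\}$ in $\tau_a$. In an abstract order type, this says that the two elements are adjacent in $\tau_a$. Equivalently, reversing the sign of $T$ gives another abstract order type. In particular, every flippable triple is free.

**Lemma 4.** *Let $\tau$ be a sign function.*

- *(a) Each pair lies in at most two free triples.*
- *(b) If $\tau$ is induced by labeled points, then no element of $\tau_a$ precedes all, or follows all, vertices of a directed triangle.*

*Proof.* (a) Suppose $\{a,b,x\}$ and $\{a,b,y\}$ are free. In $\tau_a$, the element $y$ precedes $b$ if and only if it precedes $x$, and $x$ precedes $b$ if and only if it precedes $y$. So exactly one of $x,y$ precedes $b$. This cannot hold for all three pairs among three elements.

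(b) Let $w_u=p_u-p_a$ for $u>a$ and $w_u=p_a-p_u$ for $u<a$. Then $u$ precedes $v$ if and only if $\det(w_u,w_v)>0$. The vectors that follow a given vector lie in an open half-plane, so they are linearly ordered. The same holds for those that precede it. ∎

### 3.2 Known Results

**Fact A** [10]. Labeled sets of $n$ points in general position induce $2^{O(n\log n)}$ sign functions.

**Fact B** [2,14]. For large $n$, we have $2^{0.2721n^2}\le B_n\le 2^{O(n^2)}$.

A *sweep* is a sequence of $\binom n2$ adjacent swaps that turns $1,\dots,n$ into $n,\dots,1$. We write it as a word in which the letter $h$ swaps positions $h$ and $h+1$. A sweep assigns $+$ to $i<j<k$ if it swaps the pairs in the order $ij,ik,jk$. Otherwise it swaps them in the opposite order and assigns $-$.

**Fact C** [9]. The sign functions of sweeps are exactly the abstract order types. Two sweeps have the same sign function if and only if they are related by repeatedly exchanging neighboring letters that differ by at least 2.

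**Fact D** [18]. A graph with degrees $d_u\ge1$ has at most $\prod_{uv\in E}(2^{d_u}+2^{d_v}-1)^{1/(d_ud_v)}$ independent sets.

## 4 Description of the Construction

The Erdős–Szekeres construction consists of $\ell-1$ tiny clusters. A gon uses at most one point from each cluster other than its first and last. We merge the clusters into blocks of two or more, so that we can afford two points from each intermediate block. A gon has at most two points on a line, so the blocks no longer need to be tiny. They only need to be flat, and this leaves great freedom in the orientations between blocks.

### 4.1 Building the Blocks

Partition an ordered set into nonempty intervals, called *blocks*. For a triple $i<j<k$ that meets exactly two blocks, we always use the rule
$$\sigma(i,j,k)=\begin{cases}-&\text{if $i$ and $j$ share a block,}\\ +&\text{if $j$ and $k$ share a block.}\end{cases}\tag{2}$$
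For an integer interval $J\subseteq[0,\ell-2]$, let $n_J=\sum_{i\in J}\binom{\ell-2}i$. The next lemma is a form of the classical construction [6,7].

**Lemma 5.** *For each $J=[s,t]$, there is an abstract order type $G_J$ on $n_J$ points with no $\ell$-gon, whose caps have at most $t+1$ points and whose cups have at most $\ell-1-s$ points. It can be realized with any prescribed increasing $x$-coordinates.*

*Proof.* Let $P*Q$ have first block $P$ and second block $Q$, with mixed triples given by (2). If $P$ and $Q$ can be realized with prescribed $x$-coordinates, then so can $P*Q$, by moving $Q$ far down.

A cap meeting both blocks has one point in $Q$, and a cup meeting both has one point in $P$. Hence a gon meeting both consists of a cap of $P$ and a cup of $Q$.

Let $T(\alpha,\beta)$ be a single point if $\alpha\beta=0$, and let $T(\alpha,\beta)=T(\alpha-1,\beta)*T(\alpha,\beta-1)$ otherwise. By induction, it has $\binom{\alpha+\beta}\alpha$ points, caps of size at most $\alpha+1$, and cups of size at most $\beta+1$. Put
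$$G_{[s,s]}=T(s,\ell-2-s),\qquad G_{[s,t]}=G_{[s,t-1]}*G_{[t,t]}\quad(s<t).$$
The bounds on caps and cups follow by induction. They rule out an $\ell$-gon in $G_{[s,s]}$, since the cap and cup of a gon share their endpoints. A gon meeting both parts of $G_{[s,t]}$ has at most $t+(\ell-1-t)=\ell-1$ points. ∎

### 4.2 Expanding a Skeleton

A triple is *transversal* if it meets three blocks. A *skeleton* is an assignment of signs to the transversal triples such that, together with (2), sequence (1) changes sign at most once on every 4-set meeting at least three blocks.

A partition of $[0,\ell-2]$ into consecutive nonempty intervals $J_1,\dots,J_M$ is *admissible* if $|J_a|\ge2$ for $1<a<M$. It splits $[n]$ into blocks $I_1,\dots,I_M$ with $|I_a|=n_{J_a}$. Every $\binom{\ell-2}i$ is $O(n/\sqrt\ell)$, so the block sizes can match any fixed positive proportions of $n$ up to an error of $o(n)$.

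Let $\rho$ be a skeleton with $M$ blocks, and let $f$ be a nondecreasing map sending each $I_a$ onto the $a$-th block of $\rho$. The *expansion* of $\rho$ is the following sign function on $[n]$:

- on $I_a$, it equals $G_{J_a}$;
- on triples meeting two blocks, it follows (2);
- on a transversal triple $(i,j,k)$, it equals $\rho(f(i),f(j),f(k))$.

**Lemma 6.** *For an admissible partition, every expansion of a skeleton is an abstract solution.*

*Proof.* We first check (1). A 4-set inside a block is covered by Lemma 5. On a 4-set meeting two blocks, the sequence has the form $(*,-,-,-)$, $(-,-,+,+)$, or $(+,+,+,*)$. On any other 4-set, either $f$ is injective and the sequence comes from $\rho$, or the sequence is $(-,-,s,s)$, $(+,s,s,-)$, or $(s,s,+,+)$ for some sign $s$. Each of these changes sign at most once.

No block contains an $\ell$-gon, so consider a gon with first point in $I_a$ and last point in $I_b$, where $a<b$. By (2), its cup has at most one point in each block before $I_b$, and its cap has at most one point in each block after $I_a$. So the gon meets $I_a$ in a cap, $I_b$ in a cup, and each intermediate block in at most two points. Its size is at most
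$$(\max J_a+1)+(\ell-1-\min J_b)+2(b-a-1).$$
Admissibility gives $2(b-a-1)\le\min J_b-\max J_a-1$, so this is at most $\ell-1$. ∎

Call a point set *columnar* if it is partitioned from left to right into blocks such that:

- each block lies on a line that is vertical or has positive slope;
- earlier blocks lie strictly to the left of this line, and later blocks lie strictly to its right;
- no transversal triple is collinear.

We order each block from bottom to top. Then (2) holds.

**Lemma 7.** *The transversal orientations of a columnar set form a skeleton, and every expansion of this skeleton is realizable.*

*Proof.* After a small shear $(x,y)\mapsto(x+\kappa y,y)$ with $\kappa>0$, all the lines have positive slope and the points are ordered from left to right. Every 4-set meeting at least three blocks is in general position, which proves the first claim.

Replace each point $p$ by $|f^{-1}(p)|$ nearby points on its line. For each block, take a realization $(x_i,y_i)$ of $G_{J_a}$ with the same $x$-coordinates as the block, and raise the $i$-th point of the block by $\eta y_i$. The block then has order type $G_{J_a}$. For small $\eta>0$, no other orientation changes. ∎

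### 4.3 Using Three Blocks

Suppose there are three blocks, and order the signs by $-<+$. By (1) and (2), $\rho$ is a skeleton if and only if $\rho(i,j,k)$ is nondecreasing in $i$ and $k$ and nonincreasing in $j$. These skeletons therefore correspond to plane partitions in a box. For $\ell=7$, the intervals $\{0,1\},\{2,3\},\{4,5\}$ give a $6\times20\times6$ box. MacMahon's formula then yields more than $10^{24}$ abstract solutions to the 32-point problem.

We will use one special family. Number the points of each block starting from 1, and set
$$\rho(i,j,k)=\operatorname{sign}(i+k-j),\tag{3}$$
choosing an arbitrary sign for each *tie* $j=i+k$. Every choice is a skeleton. If the blocks have at least $t$, $2t$, and $t$ points, there are at least $t^2$ ties.

## 5 Counting Abstract Solutions

We prove Theorem 1 by turning an arbitrary abstract order type into an abstract solution while losing little information.

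### 5.1 Postponing the Swaps Within Blocks

Fix an admissible partition into intervals of length at most 2. The number of pairs lying within a block is
$$D=\sum_a\binom{|I_a|}2=O(n^2/\sqrt\ell).$$

For each abstract order type $\sigma$ on $[n]$, fix a sweep $w$. Delete the $D$ letters that swap two elements of the same block, and call the resulting word $w'$.

Color each position by the block of the element occupying it. A deleted letter does not change the coloring, so $w'$ performs the same color exchanges as $w$. Hence every letter of $w'$ swaps an increasing pair from different blocks. At the end of $w'$, the blocks appear in reverse order and each is internally increasing.

Now append a fixed word that reverses each block $I_a$ by a sweep of $G_{J_a}$. The result is a sweep, and we let $\sigma'$ be its abstract order type. Pairs within a block are swapped last, so $\sigma'$ satisfies (2). It is therefore the expansion of its own skeleton, with $f$ the identity. By Lemma 6, it is an abstract solution.

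### 5.2 Bounding the Loss

The *code* of a word lists, for $h=1,\dots,n-2$, its subword on the letters $h$ and $h+1$. We write each subword in binary and put separators between them. The code of a sweep has length at most $n^2$.

Two words have the same code if and only if they are related by the exchanges in Fact C. Such exchanges clearly preserve the code. Conversely, suppose the codes agree and one word starts with $h$. In the other word, no letter $h\pm1$ comes before the first $h$. We can therefore move that $h$ to the front and use induction.

It follows that $\sigma'$ determines the code of $w'$, because the appended word is fixed, and that the code of $w$ determines $\sigma$. The code of $w$ arises from that of $w'$ by inserting at most $2D$ bits. So each $\sigma'$ has at most
$$\sum_{r\le2D}\binom{n^2}r2^r\le\left(\frac{en^2}D\right)^{2D}=2^{O(n^2\log\ell/\sqrt\ell)}$$
preimages. This proves the first assertion of Theorem 1.

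### 5.3 Counting Realizable Solutions

The upper bound is Fact A. For the lower bound, take three blocks of sizes $n/4+o(n)$, $n/2+o(n)$, and $n/4+o(n)$. Place the outer blocks on the lines $x=\pm1$ so that the $|I_1||I_3|$ segments between them have distinct midpoints.

The midpoints cut the line $x=0$ into intervals. Choose $|I_2|$ of these intervals and put one point in each. Different choices give columnar sets with different skeletons. By Lemmas 6 and 7, there are at least
$$\binom{|I_1||I_3|}{|I_2|}=2^{\Omega(n\log n)}$$
realizable abstract solutions. This completes the proof of Theorem 1. ∎

## 6 Bounding the Number of Violations

### 6.1 Counting Order Types Near a Point Set

Once flippable orientations are omitted, one point set can satisfy many abstract order types. The next lemma bounds how many.

**Lemma 8.** *Let $n\ge7$, let $v\ge0$ be an integer, and let $\tau$ be induced by $n$ labeled points. The number of abstract order types $\sigma$ that disagree with $\tau$ on at most $v$ non-free triples of $\sigma$ is at most*
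$$15^{n^2/18}\binom{n^2+114v}{114v}.$$

*Proof.* Call a family of free triples of $\tau$ a *packing* if no two of them share a pair.

*Step 1: after flipping some packing, $\tau$ differs from $\sigma$ on at most $19v$ triples.*

Split the triples on which $\sigma$ and $\tau$ disagree into the set $F$ of those free in $\sigma$ and the set $V$ of the rest. Call a pair *bad* if it lies in a triple of $V$. Let $F_1$ consist of the triples of $F$ containing a bad pair. Let $F_2$ consist of the other triples of $F$ that share a pair with a triple of $F_1$. By Lemma 4(a), $|F_1|\le6v$ and $|F_2|\le2|F_1|\le12v$.

We claim that no two triples of $F\setminus F_1$ share a pair. Suppose $\{a,b,x\}$ and $\{a,b,y\}$ do. Then $x,b,y$ are consecutive in $\sigma_a$. None of $ax,ab,ay$ is bad, so a comparison involving $x$, $b$, or $y$ can differ between $\sigma_a$ and $\tau_a$ only if the compared elements are adjacent in $\sigma_a$.

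Hence $x,b,y$ form a directed triangle in $\tau_a$. Since $n\ge7$, some other element is adjacent to none of them in $\sigma_a$. In $\tau_a$, it precedes all three or follows all three. This contradicts Lemma 4(b) and proves the claim.

A triple of $F_0=F\setminus(F_1\cup F_2)$ thus shares no pair with any other triple of $F\cup V$. Whether a triple is free depends only on the signs of the other triples sharing a pair with it. So $F_0$ is a packing. Flipping it leaves $|V|+|F_1|+|F_2|\le19v$ disagreements.

*Step 2: there are at most $15^{n^2/18}$ packings.*

Join two free triples of $\tau$ if they share a pair. Say the resulting graph has $p$ vertices and $q$ edges. By Lemma 4(a), its degrees are at most 3, and the free triples cover exactly $3p-q$ pairs. So $3p-q\le n^2/2$.

For $d,d'\in\{1,2,3\}$, a direct check gives
$$\bigl(2^d+2^{d'}-1\bigr)^{1/(dd')}\le15^{(3/d+3/d'-1)/9}.$$
An isolated vertex contributes a factor of $2\le15^{3/9}$ to the number of independent sets. By Fact D, this number is at most $15^{(3p-q)/9}\le15^{n^2/18}$.

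*Step 3: at most $\binom{n^2+114v}{114v}$ abstract order types differ from a given sign function on at most $19v$ triples.*

Fix one such abstract order type $\sigma^0$. Any other one, $\sigma$, differs from $\sigma^0$ on at most $38v$ triples. Each of these triples causes one inversion in each of three local sequences. Record the inversion table of $\sigma_a$ relative to $\sigma^0_a$ for every $a$. This determines $\sigma$ by a fixed number, at most $n^2$, of nonnegative integers with sum at most $114v$. The bound follows. ∎

### 6.2 Proof of Theorem 2

Note that $15^{1/18}<2^{0.2171}$, and recall that flippable triples are free.

(a) The upper bound follows from Fact A and Lemma 8 with $v=0$.

For the lower bound, use the three blocks of Section 5.3 and the skeletons (3), with $f$ the identity. There are at least $(1/16-o(1))n^2$ ties. By Lemma 6, every choice of signs for the ties gives an abstract solution, so every tie is flippable in each of them.

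The points $(-1,2i)$, $(0,j-\frac12)$, and $(1,2k)$ form a columnar set whose skeleton assigns $+$ to all ties. Lemma 7 realizes its expansion. This realization agrees with each of our abstract solutions outside the ties, so all of them have $\operatorname{viol}(\sigma)=0$.

(b) Take $v=\lfloor10^{-5}n^2\rfloor$ and $x=0.00114$. The binomial coefficient in Lemma 8 is at most
$$\bigl(e(1+x)/x\bigr)^{xn^2}<2^{0.0128n^2}.$$
By Fact A, for large $n$ at most $2^{0.23n^2}$ abstract solutions have $\operatorname{viol}(\sigma)\le v$. By Theorem 1 and Fact B, there are at least $2^{0.27n^2}$ abstract solutions in total.

(c) With blocks of sizes $t,2t,t$, formula (3) gives $2^{t^2}$ skeletons. By Fact A, for some constant $t$, one of them agrees with no labeled point set. Expand this skeleton so that every fiber of $f$ has at least $cn$ elements, where $c>0$ is a constant.

Given any labeled set of $n$ points, choose one point from each fiber independently and uniformly. Some transversal triple of chosen points is violated. A fixed transversal triple is chosen with probability at most $(cn)^{-3}$, so at least $(cn)^3$ triples are violated. By Lemma 4(a), at most $n^2/3$ of them are flippable. ∎

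*Remark.* Part (b) also holds among the abstract solutions satisfying the symmetry-breaking constraint $\sigma(1,j,k)=+$ of [15]. Take $J_1=\{0\}$, apply Sections 5.1 and 5.2 to the points $2,\dots,n$, and then add point 1 with all its triples $+$. This again gives at least $2^{0.27n^2}$ abstract solutions.

## 7 Hardness of Realizing Abstract Solutions

A *slope list* is an ordering $E_1,\dots,E_m$ of the $m=\binom N2$ pairs in $[N]$. It is *realizable* if there are points $(u_h,v_h)$ with $u_1<\dots<u_N$ whose pairs have slopes $s(E_1)>\dots>s(E_m)$. Hoffmann and Merckx [12, Theorem 6] proved that realizability of simple allowable sequences, and hence of slope lists, is $\exists\mathbb R$-complete. We reduce from this problem.

### 7.1 From a Slope List to a Skeleton

Assume for now that the list is realizable. We build a columnar set whose skeleton can be read off from the list alone.

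**Thresholds.** Replace $v_h$ by $u_h+\eta v_h$ for a small $\eta>0$. Then $v_1<\dots<v_N$, and all slopes are as close to 1 as we wish. Choose $\theta_1>\dots>\theta_{2m}$ with $\theta_{2r-1}$ slightly above $s(E_r)$ and $\theta_{2r}$ slightly below it.

For $g\in\{2r-1,2r\}$ and $E_r=\{i<j\}$, let $\varphi_g$ be the affine function of slope $\theta_g$ that sends $(u_i+u_j)/2$ to $(v_i+v_j)/2$. Choose $t_g<t'_g$ near $u_i$ and $u_j$, respectively, so that for odd $g$,
$$u_i<t_g,\qquad t'_g<u_j,\qquad\varphi_g(t_g)<v_i,\qquad v_j<\varphi_g(t'_g),\tag{4}$$
and for even $g$, all four inequalities are reversed.

We make these choices so close that $t_g$ compares with each $u_h$, $h\ne i$, as $u_i$ does. We require the same of $t'_g$ and $u_j$, of $\varphi_g(t_g)$ and $v_i$, and of $\varphi_g(t'_g)$ and $v_j$. The list then determines every comparison of $t_g,t'_g$ with the $u_h$, and of their images with the $v_h$.

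**Five columns.** Put $z_g=8/\theta_g-6$, which increases with $g$. For a small $\varepsilon>0$, define
$$\begin{aligned}
a_h&=(0,\ \varepsilon u_h),\\
o_g&=\bigl(1,\ \tfrac12(z_g-\varepsilon\varphi_g(0)/\theta_g)\bigr),\\
c_g&=\bigl(2,\ z_g-\varepsilon\varphi_g(t_g)/\theta_g\bigr),\qquad c'_g=\bigl(2,\ z_g-\varepsilon\varphi_g(t'_g)/\theta_g\bigr),\\
w_g&=\bigl((4,6)+\theta_g(2,z_g)\bigr)/(1+\theta_g),\\
b_h&=(4,\ 6+\varepsilon v_h).
\end{aligned}$$
These five columns lie near the *anchors* $(0,0)$, $(1,1)$, $(2,2)$, $(3,4)$, and $(4,6)$. The $w_g$ lie on the line $y=10x-26$, and the other columns are vertical. In each column, height increases with the index, and $c'_g$ is just below $c_g$.

The line $c_go_g$ passes through $(0,\varepsilon t_g)$, and the line $c_gw_g$ passes through $(4,6+\varepsilon\varphi_g(t_g))$. Therefore
$$\begin{aligned}
(a_h,o_g,c_g)\text{ is counterclockwise}&\iff u_h>t_g,\\
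(c_g,w_g,b_h)\text{ is counterclockwise}&\iff v_h>\varphi_g(t_g),
\end{aligned}\tag{5}$$
and likewise for $c'_g$ and $t'_g$.

If $c\in\{c_k,c'_k\}$ with $k\ne g$, then for small $\varepsilon$ both $(a_h,o_g,c)$ and $(c,w_g,b_h)$ have the sign of $z_k-z_g$, which is the sign of $k-g$. The only collinear triples of anchors are the first three and the last three. So every remaining triple from three distinct columns has the orientation of its anchors.

**Nine blocks.** Replace each point $p$ of the $a$-, $c$-, and $b$-columns by two points $p^\pm=p\pm(\delta,0)$, where $\delta>0$ is small. Each of these columns becomes two blocks. Add a first block consisting of the point $q=(-1,K)$, with $K$ so large that every triple containing $q$ is $+$.

Triples from three distinct columns keep their signs. Now consider a triple consisting of $p^-$ and $r^+$ from one column and a point from another column. If $p\ne r$, its sign is determined by the order of $p,r$ and the order of the two columns. If $p=r$, it is determined by which of the two anchors is higher.

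The set is therefore columnar. The rules above compute its skeleton $\rho$ from the list in polynomial time.

### 7.2 The Reduction

Given an arbitrary slope list, compute $\rho$ by these rules. If $\rho$ is not a skeleton, the list is not realizable. In that case, output a fixed abstract solution with $\operatorname{viol}>0$, which exists by Theorem 2.

Otherwise, choose a sufficiently large $\ell$ with $n\ge108m$ and $n=O(N^2)$. Take an admissible partition with $J_1=\{0\}$ and $n_{J_a}\ge n/9$ for $a=2,\dots,9$. Each block of $\rho$ has at most $4m$ points, so we can choose $f$ with at least three elements in every fiber except that of $q$. Output the expansion $\sigma$. It is computable in polynomial time, and it is an abstract solution by Lemma 6.

If the list is realizable, then $\sigma$ is realizable by Lemma 7, and so $\operatorname{viol}(\sigma)=0$. The next lemma shows that these three conditions are equivalent.

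**Lemma 9.** *If $\operatorname{viol}(\sigma)=0$, then the slope list is realizable.*

*Proof.* Identify $q$ with point 1. Identify every other point of $\rho$ with a *representative* in its fiber that is neither first nor last in that fiber.

We first show that the orientations we need are not flippable. The local sequence of point 1 is $2,\dots,n$, and no two representatives are consecutive. So $(1,j,k)$ is not flippable for representatives $j<k$. Next, let $i<j<k$ be a transversal triple of representatives. Flipping it produces the sequence $(+,-,+,-)$ on $\{i,j,j+1,k\}$ if its sign was $+$, and on $\{i,j-1,j,k\}$ if its sign was $-$. So it is not flippable either.

Take a point set with no violations, and keep only $q$ and the representatives. As seen from $q$, the representatives appear in counterclockwise order within an angle smaller than $\pi$. After an orientation-preserving affine map, $q$ is the origin and all representatives have $y<0$. Now apply $(x,y)\mapsto(-x/y,-1/y)$. This preserves orientations among the representatives and orders them from left to right.

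Choose a vertical line $x=\xi_a$ separating the points $a_h^-$ from the points $a_h^+$. Choose $x=\xi_c$ and $x=\xi_b$ in the same way. For each doubled point $p$, let $\tilde p$ be the intersection of the segment $p^-p^+$ with the corresponding line. The orientation determinant is affine in each point. So the triples in (5), with $\tilde p$ in place of $p$, have their prescribed signs.

Project the line $x=\xi_a$ through $o_g$ onto $x=\xi_c$, and then through $w_g$ onto $x=\xi_b$. On heights, this is an affine function $\tilde\varphi_g$ with positive slope
$$\tilde\theta_g=\frac{\xi_c-x(o_g)}{x(o_g)-\xi_a}\cdot\frac{\xi_b-x(w_g)}{x(w_g)-\xi_c}.$$
Both $x(o_g)$ and $x(w_g)$ increase with $g$, so $\tilde\theta_1>\dots>\tilde\theta_{2m}$.

Let $\tilde u_h$ and $\tilde v_h$ be the heights of $\tilde a_h$ and $\tilde b_h$. Let $\tilde t_g$ and $\tilde t'_g$ be the heights at which the lines $\tilde c_go_g$ and $\tilde c'_go_g$ meet $x=\xi_a$. The equivalences (5) hold for the new quantities, so these satisfy all the prescribed comparisons, including (4).

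Let $E_r=\{i<j\}$. For $g=2r-1$, we obtain $\tilde u_i<\tilde t_g<\tilde u_j$ and
$$\tilde v_j-\tilde v_i<\tilde\theta_g(\tilde t'_g-\tilde t_g)<\tilde\theta_g(\tilde u_j-\tilde u_i).$$
For $g=2r$, the displayed inequalities are reversed. Thus $\tilde u_1<\dots<\tilde u_N$, and the slope of $E_r$ among the points $(\tilde u_h,\tilde v_h)$ lies strictly between $\tilde\theta_{2r}$ and $\tilde\theta_{2r-1}$. These points realize the list. ∎

### 7.3 Proof of Theorem 3

Section 7.2 shows that both problems are $\exists\mathbb R$-hard. A largest gon can be found in polynomial time by the usual dynamic program over cups and caps. Hence the flippable orientations can be found in polynomial time too. Both problems then ask whether an explicit system of polynomial inequalities is solvable, so they lie in $\exists\mathbb R$.

For the last assertion, we use a theorem of Goodman, Pollack, and Sturmfels [11]. It gives $N$ points in general position such that every integer realization of their order type needs coordinates with $2^{\Omega(N)}$ bits.

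Given a large $n=2^{\ell-2}$, choose $N=\Theta(\sqrt n)$ with $108\binom N2\le n$. Perturb such a set so that its $x$-coordinates are distinct and its slopes are distinct. Applying the reduction to its slope list gives a realizable abstract solution $\sigma$ on $n$ points.

Suppose $\sigma$ has a realization with $L$-bit integer coordinates. In the proof of Lemma 9, the affine map can be defined rationally from $q$ and the first and last representatives. Each vertical line can be placed midway between two points. Every $\tilde u_h$ and $\tilde v_h$ is then obtained by a bounded number of arithmetic operations, so it is a rational number with $O(L)$ bits.

The slope list determines the order type. Clearing denominators therefore realizes the original $N$-point order type with $O(NL)$-bit integers. Hence $L=2^{\Omega(N)}=2^{\Omega(\sqrt n)}$. ∎

## 8 Related Work

Our blocks come from the constructions of Erdős and Szekeres [6] and of Erdős, Tuza, and Valtr [7]. Baek and Balko [1] also obtain new examples by replacing points with clusters. What we need in addition is that a block may be spread along a whole line and interact with the other blocks through an arbitrary skeleton.

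Resolving the ties in (3) is dual to a standard way of producing $2^{\Omega(n^2)}$ pseudoline arrangements [16, Section 6.2], and Felsner and Valtr [8] used plane partitions for the same purpose. The code in Section 5.2 is an instance of the projection lemma for partially commutative words.

Hardness of realizability for general order types is due to Mnëv [17] and Shor [19]. The idea of replacing a point by nearby points that enclose it comes from their proofs. Dorfer et al. [3] recently studied hardness of approximation for order types in general. The coordinate bound in Theorem 3 contrasts with the original Erdős–Szekeres construction, which fits in a grid of polynomial size [4].

## 9 Conclusion and Future Work

At the conjectured extremal size, the abstract solutions of the happy ending problem are as numerous as all abstract order types, to first order in the exponent, and their realizability problem is just as hard. Omitting flippable orientations provably helps, but a uniformly random candidate remains very unlikely to be realizable. A search that aims to satisfy all the remaining orientations must therefore be strongly biased toward the rare candidates for which this is possible.

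Two questions remain open. Theorem 2 places the typical value of $\operatorname{viol}$ between $\Omega(n^2)$ and $O(n^3)$, and we do not know its order of magnitude. Our construction also makes no attempt to avoid empty convex polygons. It would be interesting to know whether realizability stays $\exists\mathbb R$-hard for abstract order types with no empty convex heptagon.
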